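\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Sharp Guarantees for Shortest Predicted Sojourn Time Scheduling in Discrete-Time Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a preemptive discrete-time single server queue with known integer job sizes, in which a job with sojourn time $W$ earns $e^{-\kappa W}$. The shortest predicted sojourn time (SPST) discipline was known to earn at least as much as first come first serve (FCFS) in every busy period for $\kappa\ge\ln 2$, provided that all jobs have the same size and the inter-arrival times take two specific values. We prove this for all arrival sequences and all job sizes, and show that $\ln 2$ is then the exact threshold. In the original two-point model, the best threshold valid for all parameters is the logarithm of the golden ratio. We also prove exact optimality results for the long-term average reward of stable queues. For Bernoulli arrivals and equal sizes, we give a necessary and sufficient condition for SPST to be optimal among all non-anticipating disciplines; it holds whenever $\kappa\ge\ln(2+2/e)$. For bounded i.i.d.\ sizes and renewal arrivals with hazard rate bounded away from one, SPST is optimal for all sufficiently large $\kappa$.
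\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} order in which a server processes its jobs determines their sojourn times. If only the mean sojourn time matters, the best order is shortest remaining processing time (SRPT) \cite{Schrage}. In several applications, however, the value of a job decays exponentially with its sojourn time $W$.
\begin{enumerate}
\item Quantum communication: Buffered qubits decohere, and the capacity of the resulting erasure channel is proportional to $\E[e^{-\kappa W}]$ \cite{Qubits}.
\item Web services: A user with exponentially distributed patience is still waiting for a response with probability $e^{-\kappa W}$ \cite{Dalal}.
\end{enumerate}
For such rewards, Sushmitha Shree, Mandal, Chatterjee and Jagannathan \cite{SPST} proposed the shortest predicted sojourn time (SPST) discipline. It serves the job for which age plus remaining size is smallest. Their simulations suggested that SPST is a strong discipline, and perhaps an optimal one, when $\kappa$ is not small. This paper establishes guarantees of both kinds.

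\subsection{Related work and Motivation}
The closest earlier result is \cite[Theorem~2]{SPST}. There, every job has size $j$ and each inter-arrival time is $j+1-\delta$ or $j+1+\delta$, with $\delta\le j/2$. For $\kappa\ge\ln2$, SPST is shown to earn at least as much as first come first serve (FCFS) in each busy period. That paper leaves open the treatment of other arrival processes and job sizes, the sharp range of $\kappa$, and the comparison with other disciplines. We know of no later analysis of SPST.

Other results on nonlinear objectives concern different models. Dalal and Jordan \cite{Dalal} find the optimal discipline for exponentially decaying rewards in an M/M/1 queue whose scheduler knows service rates but not sizes. For convex increasing costs, FCFS is optimal in G/IFR/1 queues with unknown sizes \cite{Hirayama}, and the generalized $c\mu$ rule is optimal in heavy traffic \cite{VanMieghem}. Yu and Scully \cite{Yu} use a growing exponential cost to optimize the sojourn time tail. Gurushankar et al.\ \cite{LookAhead} find the best non-decreasing index policy for a two-class M/M/1 queue with age-dependent holding costs. Chan and Bambos \cite{Chan} bound the loss of greedy non-preemptive schedules for a batch of jobs with decaying values.

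Our proofs use several classical ideas: the interchange argument of Schrage \cite{Schrage}, the index rule of Rothkopf for discounted sequencing \cite{Rothkopf}, discounting by a busy period transform as in Harrison \cite{Harrison}, and greedy interval scheduling \cite[Section~4.1]{KT}. The description of SPST in the two-point model (lemma \ref{lem:runs}) is essentially that of \cite{SPST}.

\subsection{Contributions}
All results are for the discrete-time model of \cite{SPST}, with ties broken in favor of the earlier arrival.

First, we remove the assumptions on arrivals and sizes from the theorem of \cite{SPST}. For $\kappa\ge\ln2$, SPST earns at least as much as FCFS in every finite busy period of every input (theorem \ref{thm:main}). For each smaller $\kappa$ this is false, even for the long-term average with i.i.d.\ input (proposition \ref{prop:avg}). For every $\kappa>0$, SPST also earns at least a fraction $(1-e^{-\kappa})^2$ of the reward of any schedule (proposition \ref{prop:ratio}).

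Second, in the two-point model we find, for each $\delta\ge2$, the exact range of $\kappa$ in which the busy period comparison holds for all $j\ge2\delta$ (theorem \ref{thm:two}). The threshold is $\ln\frac{1+\sqrt5}{2}$ at $\delta=2$ and decreases like $1/\delta$.

Third, we compare the long-term average reward of SPST with that of all non-anticipating disciplines in stable queues. For Bernoulli arrivals and equal sizes, we determine exactly when SPST is optimal and compute its reward (theorem \ref{thm:bern}). For bounded i.i.d.\ sizes and renewal arrivals with hazard rate bounded away from one, we show that SPST is exactly optimal once $\kappa$ exceeds an explicit, not necessarily sharp, bound (theorem \ref{thm:gen}).

\subsection{Organization}
Section \ref{sec:model} describes the model. Section \ref{sec:arb} treats arbitrary inputs. Section \ref{sec:stoch} states the results for stochastic arrivals, and sections \ref{sec:two}--\ref{sec:gen} prove its three theorems. The lemmas used there are proved in the Appendix.

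\section{System Model}\label{sec:model}
Job $i$ has an integer arrival time $a_i$ and a positive integer size $S_i$, which is revealed on arrival. Jobs are indexed so that $a_1\le a_2\le\cdots$. In slot $t$, the interval $[t,t+1)$, the server gives one unit of service to at most one job. Preempted jobs resume without loss. Let $r_i(t)$ be the remaining size of job $i$ at time $t$. The job is \emph{present} at $t$ if $a_i\le t$ and $r_i(t)>0$. If it completes at time $C_i$, its sojourn time is $W_i=C_i-a_i$ and it earns $f(W_i)$. Unless stated otherwise,
\[
f(W)=q^W,\qquad q=e^{-\kappa}\in(0,1).
\]

\begin{definition}[SPST \cite{SPST}]
The predicted sojourn time, or \emph{level}, of a job $i$ present at time $t$ is $P_i(t)=t-a_i+r_i(t)$. SPST serves the present job of lowest level, and breaks ties by smallest index.
\end{definition}

A job arrives at level $S_i$. Its level is unchanged by a slot in which it is served and rises by one in any other slot. Its last level is $W_i$. FCFS serves the present job of smallest index.

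A discipline is \emph{work conserving} if it never idles while a job is present. For such a discipline, a \emph{busy period} begins with an arrival to an empty system. It ends at the first later time by which all strictly earlier arrivals are complete. Busy periods are the same for all work conserving disciplines. We write $R_\pi$ for the total reward of the jobs of a given busy period under $\pi$.

In the \emph{stochastic model}, the inter-arrival times $Y_i$ and the sizes $S_i$ are independent i.i.d.\ sequences of positive integers with finite means, and the load $\rho=\E[S_1]/\E[Y_1]$ is less than one. \emph{Bernoulli arrivals} of rate $p$ are the case in which a job arrives at each integer time independently with probability $p$. A discipline is \emph{non-anticipating} if its decision in slot $t$ depends only on the input up to time $t$ and on independent randomization. It may idle and need not be stationary. Its long-term average reward is
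\[
\bar r_\pi=\limsup_{n\to\infty}\frac1n\,\E\sum_{i=1}^n q^{W_i},
\]
where $q^\infty=0$. We call SPST \emph{optimal} if $\bar r_{SPST}\ge\bar r_\pi$ for every non-anticipating $\pi$.

Let $\bar n$ be the mean number of jobs in a busy period. For work conserving $\pi$,
\begin{equation}\label{eq:avg}
\bar r_\pi=\limsup_{m\to\infty}\frac{\E[\text{reward of the first $m$ busy periods}]}{m\bar n}
=\limsup_{T\to\infty}\frac{\E[\text{reward collected by time }T]}{T/\E[Y_1]}.
\end{equation}
Indeed, rewards lie in $[0,1]$. When $m\bar n\sim n\sim T/\E[Y_1]$, the law of large numbers shows that the three sets of jobs being counted differ by $o(n)$ jobs in expectation.

\section{Arbitrary Arrivals and Arbitrary Job Sizes}\label{sec:arb}
This section makes no probabilistic assumption, and simultaneous arrivals are allowed.

\subsection{Comparison with FCFS}
\begin{theorem}\label{thm:main}
Let $f\ge0$ satisfy $f(w)\ge2f(w+1)$ for all integers $w\ge1$. Then $R_{SPST}\ge R_{FCFS}$ in every finite busy period, whatever the arrival times and sizes. For $f(W)=e^{-\kappa W}$, this conclusion holds if and only if $\kappa\ge\ln2$.
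\end{theorem}

The proof divides the jobs into blocks, so that the SPST reward of one job in each block covers the FCFS reward of the whole block. Number the jobs of the busy period $1,\dots,n$. The symbols $r_i,P_i,C_i,W_i$ refer to SPST, and $F_i$ is the sojourn time of job $i$ under FCFS.

\begin{lemma}\label{lem:next}
Between two completions, SPST switches only to a newly arrived job of strictly lower level. Hence, if job $l$ is served in slot $t$ and $k$ is the first job to complete after time $t$, then $k\ge l$ and $W_k\le P_l(t)$.
\end{lemma}
\begin{proof}
If $l$ is served in slot $t$ and does not complete, its level stays fixed while the levels of the other present jobs rise. So only a job arriving at $t+1$ can displace it. That job has a larger index and therefore needs a strictly lower level. Iterating gives the second statement.
\end{proof}

\begin{definition}[Leaders and blocks]
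Job $k$ is a \emph{leader} if SPST completes it before all of the jobs $k+1,\dots,n$. Let $k_1<\dots<k_m=n$ be the leaders and let $k_0=0$. The \emph{block} of $k_s$ is $\{k_{s-1}+1,\dots,k_s\}$.
\end{definition}

\begin{lemma}\label{lem:block}
Let $i_1<\dots<i_b=k$ be a block. Then $F_{i_s}\ge W_k+s$ for $s<b$, and $F_k\ge W_k+b-1$.
\end{lemma}
\begin{proof}
We make two observations about a job $i$ of the block. First, $k$ is the first job of $\{i,\dots,n\}$ to complete. This is because the first such job is a leader, so its index is at least $k$, and $k$ completes before all larger indices.

Second, suppose that $i$ is present at time $t$ and that no job of larger index was served before $t$. Then $t-a_1=\sum_{l\le i}(S_l-r_l(t))$. FCFS completes job $i$ at time $a_1+\sum_{l\le i}S_l$, so
\begin{equation}\label{eq:F}
F_i=P_i(t)+\sum_{l<i}r_l(t).
\end{equation}

Let $i=i_s$ with $s<b$, and let $t$ be the first slot in which some job $l>i$ is served. Since $k>i$, we have $t<C_k$. Hence $i_1,\dots,i_s$ are all present at $t$. By lemma \ref{lem:next}, the next job to complete has index greater than $i$, and by the first observation it is $k$. Lemma \ref{lem:next} and the tie-breaking rule give $W_k\le P_l(t)\le P_i(t)-1$. Each of $i_1,\dots,i_{s-1}$ contributes at least one to the sum in \eqref{eq:F}. Thus $F_i\ge W_k+s$.

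Finally, no job $l>k$ is served before $C_k$. Otherwise lemma \ref{lem:next} would give a job of index greater than $k$ that completes before $k$. So \eqref{eq:F} applies to $i=k$ and $t=C_k-1$. At that time $P_k(t)=W_k$ and the other $b-1$ jobs of the block are present.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
By lemma \ref{lem:block}, a block of $b$ jobs with leader $k$ satisfies
\[
\sum_{s=1}^b f(F_{i_s})\le f(W_k)\Big(\sum_{s=1}^{b-1}2^{-s}+2^{-(b-1)}\Big)=f(W_k).
\]
Summing over the blocks gives $R_{FCFS}\le R_{SPST}$. This applies to $f(W)=q^W$ when $q\le1/2$.

For $q>1/2$, choose $s$ with $1+q^{s+1}<2q$. Let a job of size $s+1$ arrive at time $0$ and a job of size $s$ at time $s$. Their sojourn times are $(2s+1,s)$ under SPST and $(s+1,s+1)$ under FCFS. Therefore
\begin{equation}\label{eq:bad}
R_{SPST}-R_{FCFS}=q^s(1+q^{s+1}-2q)<0.\qedhere
\end{equation}
\end{proof}

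\subsection{Comparison with arbitrary schedules}
FCFS cannot be replaced by an arbitrary discipline in theorem \ref{thm:main}, however large $\kappa$ is. If jobs of sizes $4,3,2$ arrive at times $0,3,4$, their sojourn times are $(9,5,2)$ under SPST and $(4,6,2)$ under SRPT. SRPT then earns more for every $\kappa>0$. The loss is nevertheless bounded.

\begin{proposition}\label{prop:ratio}
For every $\kappa>0$, every finite busy period and every schedule $\pi$ of its jobs, even one chosen with knowledge of the future, $R_{SPST}\ge(1-e^{-\kappa})^2R_\pi$.
\end{proposition}
\begin{proof}
Cut the busy period at the completion times of SPST, and consider the segment that ends with the completion of job $k$. By lemma \ref{lem:next}, it consists of stretches in each of which one job is served, at distinct levels $L\ge W_k$. The stretch of level $L$ has at most $L$ slots, and each job arriving at the start of one of these slots has size at least $L$. The $m$th of these jobs to complete under $\pi$ has sojourn time at least $\max\{L,mL-(L-1)\}\ge L+m-1$. Under $\pi$, the jobs that arrive in the segment thus earn at most
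\[
\sum_{L\ge W_k}\ \sum_{m\ge1}q^{L+m-1}=\frac{q^{W_k}}{(1-q)^2}.
\]
Sum over $k$.
\end{proof}

\section{Stochastic Arrivals}\label{sec:stoch}
\subsection{Sharp thresholds against FCFS}
\begin{proposition}\label{prop:avg}
The inequality $\bar r_{SPST}\ge\bar r_{FCFS}$ holds for every instance of the stochastic model if and only if $\kappa\ge\ln2$.
\end{proposition}
\begin{proof}
Sufficiency follows from theorem \ref{thm:main} and \eqref{eq:avg}. For $q>1/2$, take $s$ as in \eqref{eq:bad}. Let the sizes be uniform on $\{s,s+1\}$. Let $Y_i=s$ with probability $\varepsilon\le1/2$, and $Y_i=2s+2$ otherwise. Then $\rho<1$.

Unless $Y_1=Y_2=s$, the first busy period has at most two jobs, and the two disciplines differ only on the input used in \eqref{eq:bad}. Given $Y_1=Y_2=s$, the mean number of jobs in the busy period is at most its finite value at $\varepsilon=1/2$. Hence
\[
\E[R_{SPST}-R_{FCFS}]=\tfrac{\varepsilon}{4}\,q^s(1+q^{s+1}-2q)+O(\varepsilon^2),
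\]
which is negative for small $\varepsilon$.
\end{proof}

For the two-point model of \cite{SPST}, a slower decay suffices. No job waits in that model when $\delta\le1$, so we take $\delta\ge2$. We write $z^+=\max\{z,0\}$ for a number $z$.

\begin{theorem}\label{thm:two}
Fix an integer $\delta\ge2$. Consider jobs of common size $j$ with inter-arrival times in $\{j+1-\delta,\,j+1+\delta\}$. Then $R_{SPST}\ge R_{FCFS}$ holds for all $j\ge2\delta$ and all finite busy periods if and only if
\begin{equation}\label{eq:two}
q^{\delta-1}+q^{2\delta-2}+q^{(\delta-3)^+}\le2.
\end{equation}
\end{theorem}

Condition \eqref{eq:two} has the form $\kappa\ge\kappa_\delta$, where
\[
\kappa_2=\ln\frac{1+\sqrt5}{2}\approx0.481,\qquad
\kappa_\delta\le\frac{\kappa_2}{\delta-1},\qquad
\lim_{\delta\to\infty}\delta\kappa_\delta=\ln\frac{1+\sqrt3}{2}.
\]
Thus $\kappa_2$ is the smallest constant that can replace $\ln2$ in \cite[Theorem~2]{SPST}.

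\subsection{Optimality among all disciplines}
Consider first Bernoulli arrivals of rate $p$ and jobs of common size $j$. Let $\theta$ be the root in $(0,1)$ of $\theta=1-p+p(q\theta)^j$, which exists and is unique by convexity. Put
\begin{equation}\label{eq:gamma}
\beta=q\theta,\qquad
\gamma=\frac{1+p\,\theta^{j-1}\sum_{s=1}^{j-1}\beta^s}{1+(j-1)p}.
\end{equation}

\begin{theorem}\label{thm:bern}
For Bernoulli arrivals and common size $j\ge2$, with $0<p<1/j$, we have $\bar r_{SPST}=q^j\gamma$. SPST is optimal if and only if both of the following hold:
\begin{align}
q^2(1-\beta^j)&\le\theta^{j-1}(1-\beta),\label{eq:C1}\\
q(1+\theta^j-\beta^j)&\le\gamma.\label{eq:C2}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:load}
Fix $\rho\in(0,1)$. SPST is optimal for every common size $j\ge2$ under Bernoulli arrivals of rate $\rho/j$ if and only if
\[
e^\kappa\ge(1+\rho)(1+e^{-\rho}).
\]
In particular, it is optimal for all such $j$ and $\rho$ if and only if $\kappa\ge\ln(2+2/e)\approx1.0064$.
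\end{corollary}

For $j=4$ and $p=1/5$, the simulations of \cite{SPST} show SPST ahead of several standard disciplines when $\kappa\ge1$. By corollary \ref{cor:load}, no non-anticipating discipline does better in that system for any $\kappa\ge0.96$.

Exact optimality extends to unequal sizes and to other arrival processes.

\begin{theorem}\label{thm:gen}
In the stochastic model, suppose that $S_1\le M$ for an integer $M$, and that for some $p<1$ we have $\mathbb{P}(Y_1=t)\le p\,\mathbb{P}(Y_1\ge t)$ for all $t\ge1$. There is a constant $B\ge1$, depending only on $M$ and the two distributions, such that SPST is optimal whenever
\begin{equation}\label{eq:large}
e^\kappa\ge\frac{B(M+2)}{(1-p)^{M-1}}.
\end{equation}
For Bernoulli arrivals of rate $p$, one can take $B=1/(1-\rho)$.
\end{theorem}

Both optimality proofs begin by narrowing the class of competitors.

\begin{definition}[Regular discipline]
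A non-anticipating discipline is \emph{regular} if it is work conserving and never serves a job $i$ in a slot $t$ in which a job $k<i$ with $P_k(t)\le P_i(t)$ is present.
\end{definition}

\begin{lemma}\label{lem:regular}
For every non-anticipating $\pi$ there is a regular $\pi'$ with $\bar r_{\pi'}\ge\bar r_\pi$.
\end{lemma}

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}
When all sizes equal $j$, we call the level of a job minus $j$ its \emph{delay}. This is the number of slots it has spent waiting. In this section and the next, rewards are divided by $q^j$, so a job with final delay $w$ earns $q^w$.

Put $d=\delta-1$. An inter-arrival time is either \emph{short}, equal to $j-d$, or \emph{long}, equal to $j+d+2$. A \emph{run} is a maximal sequence of consecutive jobs separated by short inter-arrival times. Each run lies within one busy period.

\begin{lemma}\label{lem:runs}
Label the jobs of a run $0,\dots,m$.
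\begin{enumerate}[a)]
\item Under SPST, jobs with even labels have final delay $0$. If $m$ is odd, job $m$ has final delay $d$.
\item Under FCFS, job $l$ has final delay at least $ld$. If $m\ge2$ and $d\ge3$, the first job of the next run belongs to the same busy period and has final delay at least $d-2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of theorem \ref{thm:two}]
Let $z=q^d$ and $y=q^{(d-2)^+}$, so that \eqref{eq:two} reads $z+z^2+y\le2$. Assume this inequality. Since $y\ge z$, it gives $z\le\sqrt3-1$, and hence $z^3+z^4<1$.

Define the \emph{gain} of a job as its reward under SPST minus its reward under FCFS. By lemma \ref{lem:runs}, job $0$ of a run has nonnegative gain, and so does job $m$ when $m$ is odd. The other jobs form pairs $(2l-1,2l)$, with gain at least $1-z^{2l-1}-z^{2l}$. This is nonnegative for $l\ge2$. For $l=1$ it is at least $-(1-y)$, which is zero if $d\le2$. If $d\ge3$, we add the gain of the first job of the next run, which is at least $1-y$. No job is used twice, so the total gain of the busy period is nonnegative.

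Conversely, start from an empty system with inter-arrival times short, short, long, long. The system empties before the fifth arrival. The first four jobs have FCFS delays $0,d,2d,(d-2)^+$. Under SPST, the third job arrives before the second can complete and is then served for $j$ slots. The SPST delays are therefore $0,w,0,0$ with $w\ge j$. The total gain is at most $2+q^j-z-z^2-y$. If \eqref{eq:two} fails, this is negative for large $j$, and so some busy period has negative gain.
\end{proof}

\section{Proof of Theorem \ref{thm:bern}}\label{sec:bern}
We construct an explicit solution of the average reward optimality inequality. Describe a present job by the pair $(w,r)$ of its delay and remaining size. To an ordered list of jobs $(w_1,r_1),\dots,(w_m,r_m)$ assign the \emph{value}
\begin{equation}\label{eq:list}
\sum_{l=1}^m q^{w_l}\,\theta^{r_l-1}\,\beta^{r_1+\dots+r_{l-1}}.
\end{equation}
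For a set $D$ of jobs, let $U(D)$ be the largest value of an ordering of $D$. Let $U_0(D)$ be the value of the ordering from youngest to oldest. Both lie in $[0,1/(1-\beta)]$. Interchanging adjacent jobs, as in \cite{Rothkopf}, shows that $U(D)$ is attained by every ordering in non-increasing order of
\[
I(w,r)=\frac{q^w\theta^{r-1}}{1-\beta^r}.
\]
The function $I$ decreases in both arguments, and \eqref{eq:C1} says that $I(2,1)\le I(0,j)$. So under \eqref{eq:C1},
\begin{equation}\label{eq:index}
I(w,r)\le I(0,j)\quad\text{whenever $w\ge2$ or $r=j$}.
\end{equation}
Define $G(0)=0$, $G(1)=1$ and
\begin{equation}\label{eq:G}
G(r)=G(r-1)+p\,\theta^{j-1}\beta^{r-1}-p\gamma,\qquad 2\le r\le j.
\end{equation}
By \eqref{eq:gamma}, $G(j)=\gamma$.

The \emph{state} $x$ is the set of jobs present at the start of a slot, including any new arrival. Its \emph{head} is the oldest job with zero delay, if there is one. Any other job with zero delay has just arrived, because two jobs cannot both have been served in the previous slot. Let $r$ be the remaining size of the head, with $r=0$ if there is no head, and let $D$ be the set of the other jobs. Put
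\[
h(x)=G(r)+\beta^rU(D),\qquad h_0(x)=G(r)+\beta^rU_0(D).
\]
If job $i$ is served in state $x$, let
\[
Q(x,i)=(\text{reward earned in the slot})-p\gamma+\E[h(\text{next state})].
\]
Define $Q_0$ in the same way from $h_0$. In the empty state the server idles, and $Q=Q_0=h=h_0=0$. Since $h$ is bounded, telescoping gives, for every non-anticipating work conserving discipline,
\begin{equation}\label{eq:tel}
\E[\text{reward by time }T]=p\gamma T+\sum_{t<T}\E[Q(x_t,i_t)-h(x_t)]+O(1).
\end{equation}
The same identity holds with $Q_0$ and $h_0$.

\begin{lemma}\label{lem:step}
Let $i$ be a job in state $x$.
\begin{enumerate}[a)]
\item If $i$ is the head, then $Q_0(x,i)=h_0(x)$. If also \eqref{eq:C1} holds, then $Q(x,i)=h(x)$.
\item If $i$ has positive delay, then $Q(x,i)\le U(x)$. If it is also the youngest job, then $Q_0(x,i)=U_0(x)$.
\item If $i=(w,1)$ with $w\ge1$, then $Q_0(x,i)=q^w+\beta U_0(x\setminus\{i\})$.
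\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Uh}
Under \eqref{eq:C1} and \eqref{eq:C2}, we have $U(x)\le h(x)$ in every state that a regular discipline can reach.
\end{lemma}

\begin{proof}[Proof of theorem \ref{thm:bern}]
\emph{Reward of SPST.} Call a state \emph{ordered} if the delays in $D$ strictly increase from the youngest job to the oldest. In a nonempty ordered state, SPST serves the head if there is one, and the youngest job otherwise. In either case the next state is ordered. By lemma \ref{lem:step}a) and b), the choice of SPST satisfies $Q_0=h_0$ in every ordered state. The system starts empty, so \eqref{eq:tel} and \eqref{eq:avg} give average reward $\gamma$ per job. Undoing the normalization gives $q^j\gamma$.

\emph{Sufficiency.} A regular discipline serves either the head or a job with positive delay. Under \eqref{eq:C1} and \eqref{eq:C2}, lemmas \ref{lem:step} and \ref{lem:Uh} give $Q\le h$ in both cases. By \eqref{eq:tel}, its average reward is at most $\gamma$. Lemma \ref{lem:regular} extends this bound to all non-anticipating disciplines.

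\emph{Necessity.} Measure time from the start of a busy period. With positive probability, the arrivals up to time $3j-1$ occur exactly at $0$, $j-1$, $2j-1$ and $2j$. SPST then visits the states
\[
x'=\{(1,1),(0,j)\}\ \text{at time }2j-1,\qquad
x''=\{(j+1,1),(j-1,j)\}\ \text{at time }3j-1.
\]
In each state let $i$ be the job of remaining size one, which is the older job. By lemma \ref{lem:step}c),
\begin{align*}
Q_0(x',i)-h_0(x')&=q(1+\theta^j-\beta^j)-\gamma,\\
Q_0(x'',i)-h_0(x'')&=q^{j-1}\big[q^2(1-\beta^j)-\theta^{j-1}(1-\beta)\big].
\end{align*}
If \eqref{eq:C1} or \eqref{eq:C2} fails, one of these differences is positive. Modify SPST to serve $i$ in that one state. Only one old job remains after this step, so the modified discipline still visits only ordered states. It reaches the chosen state with a fixed positive probability in each busy period. The sum in \eqref{eq:tel}, taken with $Q_0$ and $h_0$, therefore grows linearly in $T$, and SPST is not optimal.
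\end{proof}

\begin{proof}[Proof of corollary \ref{cor:load}]
Let $\phi(\rho)=(1+\rho)(1+e^{-\rho})$. Since $\phi'(\rho)=1-\rho e^{-\rho}>0.6$, the function $\phi$ is increasing and $\phi(\rho)\ge2+0.6\rho$. Assume $1/q\ge\phi(\rho)$.

From $\theta\le1-p+pq^j\theta$ and Bernoulli's inequality,
\[
\theta^j\le\frac{(1-p)^j}{(1-pq^j)^j}\le\frac{e^{-\rho}}{1-q^j}.
\]
Hence $\theta^j-\beta^j\le e^{-\rho}$. As $\gamma\ge1/(1+\rho)$, condition \eqref{eq:C2} follows. Next, $\theta^{j-1}\ge(1-p)^{j-1}\ge e^{-(j-1)p/(1-p)}\ge e^{-\rho}$. Also $(1-q)/q^2\ge\phi(\rho)(\phi(\rho)-1)\ge2+1.8\rho\ge e^\rho$. So $q^2\le\theta^{j-1}(1-q)$, which implies \eqref{eq:C1}.

Conversely, let $j\to\infty$ with $p=\rho/j$. Then $\beta^j\to0$, $\theta^j\to e^{-\rho}$ and $\gamma\to1/(1+\rho)$. If \eqref{eq:C2} holds for all $j$, then $q\phi(\rho)\le1$. The last assertion follows from $\phi(1)=2+2/e$.
\end{proof}

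\section{Proof of Theorem \ref{thm:gen}}\label{sec:gen}
Now the state $x$ records the levels and remaining sizes of the present jobs, together with the time since the last arrival. Let $H(x)$ be the expected reward of SPST from state $x$ until the end of the current busy period. Let $H(x,i)$ be the same quantity when job $i$ is served in the first slot and SPST is used afterwards. Both are finite because $\rho<1$.

Fix a nonempty state $x$, call the current time $0$, and let $P$ be the lowest level in $x$. Let $i$ be a job of level greater than $P$. Run two systems on the same future input. System~I uses SPST, and system~II serves $i$ in slot $0$ and then uses SPST. Let $N_L$ and $N'_L$ be the numbers of jobs that they complete with sojourn time $L$ in the rest of the busy period.

\begin{lemma}\label{lem:low}
We have $N_L=N'_L$ for $L<P$, and $\E[N_P-N'_P]\ge(1-p)^{M-1}$.
\end{lemma}

\begin{lemma}\label{lem:high}
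Let $\Delta_l=\sum_{L=P+1}^{P+l}(N'_L-N_L)$. There is a constant $B\ge1$, depending only on $M$ and the two distributions, such that $\E[\Delta_l]\le B(M+l)$ for all $l\ge1$. For Bernoulli arrivals, one can take $B=1/(1-\rho)$.
\end{lemma}

\begin{proof}[Proof of theorem \ref{thm:gen}]
Summation by parts and the two lemmas give
\begin{align*}
q^{-P}\big(H(x)-H(x,i)\big)&=\E[N_P-N'_P]-(1-q)\sum_{l\ge1}q^l\,\E[\Delta_l]\\
&\ge(1-p)^{M-1}-Bq\Big(M+\frac1{1-q}\Big).
\end{align*}
Under \eqref{eq:large} we have $q\le1/2$, and the right-hand side is nonnegative.

A regular discipline serves either the job chosen by SPST or a job of strictly higher level. Hence each of its choices satisfies $H(x,i)\le H(x)$. Consider the reward it has collected in a busy period plus $H$ of the current state, with $H=0$ once that busy period has ended. This process is a nonnegative supermartingale. So the expected reward of each busy period is at most that under SPST. Now apply \eqref{eq:avg} and lemma \ref{lem:regular}.
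\end{proof}

\section{Conclusion}
In discrete time, SPST earns at least as much as FCFS on every input exactly when $\kappa\ge\ln2$. There is no $\kappa$ for which it is the best discipline on every input. It is, however, exactly optimal in long-term average under the conditions of theorems \ref{thm:bern} and \ref{thm:gen}. We have not determined the optimal discipline outside these conditions, the sharp form of \eqref{eq:large}, or the threshold in the two-point model for a single fixed $j$.

\section*{Appendix}
\subsection{Proof of lemma \ref{lem:regular}}
First make $\pi$ work conserving. Simulate $\pi$ and serve the job that it serves, if that job is still present. Otherwise serve the oldest present job, if any. No completion time increases.

Now let $\pi$ be work conserving and satisfy the regularity rule before slot $t$. Suppose that it violates the rule in slot $t$ by serving $i$. Let $k<i$ be the smallest index of a present job with $P_k(t)\le P_i(t)$. Serving $k$ satisfies the rule. Writing $r_i,r_k$ for the remaining sizes at $t$, we have
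\[
r_i-r_k\ge a_i-a_k\ge0.
\]
Continue to simulate $\pi$. Of the slots from $t$ onward that it gives to $i$ or $k$, give the first $r_k$ to $k$ and the rest to $i$. The new discipline is non-anticipating and work conserving, and all other jobs are unaffected.

If $\pi$ completes $k$ before $i$, neither completion time increases. Otherwise the new completion times satisfy $C'_k\le C_i-(r_i-r_k)$ and $C'_i=C_k$. Then $W'_k\le W_i$ and $W'_i\le W_k$. In both cases the reward of the busy period does not decrease.

Make this modification for $t=0,1,2,\dots$ in turn. Step $t$ changes no earlier decision, so the limit is a well-defined regular discipline. Busy periods are almost surely finite, so each is affected by only finitely many steps. Equation \eqref{eq:avg} completes the proof.\qed

\subsection{Proof of lemma \ref{lem:runs}}
a) Under SPST, a job has final delay zero exactly when no older job with zero delay is present at its arrival. A job of age at least $j$ cannot be present with zero delay. So job $0$ has final delay zero. Suppose job $l$ has final delay zero. Job $l+1$ arrives during its service and must wait. Job $l+2$ arrives $2(j-d)\ge j$ slots after job $l$, so it has final delay zero.

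Let $m$ be odd. When job $m-1$ completes, job $m$ has delay $d$, and every older present job has delay at least $j>d$. Job $m$ is then served until it completes, $j+d$ slots after its arrival and before the next arrival.

b) Under FCFS, if a job has final delay $v$, the next job has final delay $v+d$ after a short inter-arrival time and $(v-d-2)^+$ after a long one. A job with positive FCFS delay belongs to the busy period of its predecessor.\qed

\subsection{Proof of lemma \ref{lem:step}}
Let $D^+$ denote the set $D$ with every delay increased by one, so that $U(D^+)=qU(D)$. Recall that $\theta=1-p+p\beta^j$. Suppose that the set $A$ of jobs left at the end of a slot has only positive delays. A new arrival then becomes the head, so
\begin{equation}\label{eq:theta}
\E[h(\text{next state})]-p\gamma=(1-p)U(A)+p\big(\gamma+\beta^jU(A)\big)-p\gamma=\theta U(A).
\end{equation}
The same identities hold for $h_0$ and $U_0$.

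a) If $r=1$, then \eqref{eq:theta} gives $Q=1+\beta U(D)=h(x)$, and likewise $Q_0=h_0(x)$. Let $r\ge2$. A new arrival $(0,j)$ joins $D^+$. It comes first in the ordering that defines $U_0$. Each job of $D^+$ has delay at least two or remaining size $j$. So under \eqref{eq:C1}, the new job can also be placed first in an optimal ordering, by \eqref{eq:index}. Hence
\begin{align*}
Q(x,i)&=G(r-1)-p\gamma+\beta^{r-1}\Big[(1-p)qU(D)+p\big(\theta^{j-1}+\beta^jqU(D)\big)\Big]\\
&=G(r)+\beta^rU(D),
\end{align*}
by \eqref{eq:G}. The same computation applies to $Q_0$ without \eqref{eq:C1}.

b), c) Let $i=(w,s)$ with $w\ge1$. All jobs left after the slot have positive delay, so \eqref{eq:theta} applies.

If $s=1$, it gives $Q=q^w+\beta U(x\setminus\{i\})$. This is the value of an ordering of $x$ that begins with $i$, so it is at most $U(x)$. The corresponding formula for $Q_0$ is c), and it equals $U_0(x)$ when $i$ is youngest.

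If $s\ge2$, then $Q=\theta U(A)$, where $A=(x\setminus\{i\})^+\cup\{(w,s-1)\}$. Take any ordering of $A$ and the same ordering of $x$. Compare $\theta$ times the value of the former with the value of the latter, term by term in \eqref{eq:list}. Terms before $i$ are multiplied by $\beta<1$. The term of $i$ and all later terms are unchanged. Hence $Q\le U(x)$, and $Q_0=U_0(x)$ when $i$ is youngest.\qed

\subsection{Proof of lemma \ref{lem:Uh}}
We first show that
\begin{equation}\label{eq:Gtheta}
G(r)\ge\theta^{r-1},\qquad 1\le r\le j.
\end{equation}
By \eqref{eq:G}, $G$ is concave on $\{1,\dots,j\}$. The right-hand side is convex, and equality holds at $r=1$. So it suffices to prove $\gamma\ge\theta^{j-1}$. By \eqref{eq:gamma}, this is equivalent to $\theta^{j-1}\big(1+p\sum_{s=1}^{j-1}(1-\beta^s)\big)\le1$. Since $p(1-\beta^s)\le p(1-\beta^j)=1-\theta$, the left-hand side is at most
\[
\theta^{j-1}\big(1+(j-1)(1-\theta)\big)\le\big(\theta(2-\theta)\big)^{j-1}\le1.
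\]

Next, under a regular discipline at most one present job has both delay at most one and remaining size less than $j$. For suppose that $k<i$ were two such jobs. Job $i$ was served in some earlier slot, in which $k$ was present. By regularity, $k$ had delay at least one before that slot. It therefore had delay at least two afterwards, a contradiction.

If $x$ has no head, then $U(x)=h(x)$. If the head $(0,r)$ maximizes $I$ in $x$, then $U(x)=\theta^{r-1}+\beta^rU(D)\le h(x)$ by \eqref{eq:Gtheta}.

Otherwise some $(w,s)\in D$ has $I(w,s)>I(0,r)\ge I(0,j)$. By \eqref{eq:index}, $w\le1$ and $s<j$. Thus this job is unique, and the head has $r=j$. Also $w=1$, because a job of $D$ with zero delay has just arrived. Optimal orderings of both $x$ and $D$ begin with this job, and in $x$ the head can come second. Therefore
\[
U(x)-\beta^jU(D)=q\theta^{s-1}(1-\beta^j)+\beta^s\theta^{j-1}\le q(1-\beta^j)+q\theta^j\le\gamma=G(j),
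\]
where the last inequality is \eqref{eq:C2}.\qed

\subsection{Proof of lemma \ref{lem:low}}
Under SPST, jobs above level $L$ do not affect the service of jobs at levels up to $L$, and levels never fall. This gives the following property.
\begin{quote}
$(*)$ Suppose that at some time $t\ge1$ the two systems have the same jobs at levels up to $L$, with the same remaining sizes. Then this remains so, and after time $t$ they complete the same jobs with sojourn times up to $L$, at the same times.
\end{quote}
At time $1$, only a new arrival can be below level $P$. So $(*)$ applies with $L=P-1$, which proves the first assertion. Call a slot \emph{blocked} if a job below level $P$ is present in it. The blocked slots are the same in both systems.

Consider only jobs of the current busy period. A job arriving after time $0$ can reach level $P$ on arrival or by rising from level $P-1$. If it does, it first reaches that level at the same time $t$ and with the same remaining size $r$ in both systems. Assign it the interval $[t,t+r)$. To each job of $x$ with level $P$ and remaining size $r$, assign $[0,r)$. The interval of job $l$ ends at $a_l+P$, so the right endpoints are ordered by index.

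Call an interval \emph{free} if it contains no blocked slot. In either system, a job has sojourn time $P$ exactly when it has an interval and is served throughout it. The intervals of these jobs are free and pairwise disjoint.

We claim that $N_P$ is the largest size of a family of pairwise disjoint free intervals. The following greedy rule yields a largest family \cite[Section~4.1]{KT}. Start with $s=0$. Among the free intervals that begin at or after $s$, choose the one that ends first, move $s$ to its right endpoint, and repeat. We show by induction that system~I serves each chosen job $l$ throughout its interval.

If it does not, let $t$ be the first slot of that interval given to another job $l'$. Since $t$ is not blocked, $l'$ has level $P$ and $l'<l$. Job $l'$ has been served in every slot of its own interval up to $t$. These slots are thus not blocked. They also begin at or after $s$, because for $s>0$ slot $s-1$ went to the previously chosen job. The rest of the interval of $l'$ lies inside that of $l$. So the interval of $l'$ is free, begins at or after $s$, and ends before that of $l$. This contradicts the choice of $l$ and proves the claim.

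It follows that $N_P\ge N'_P$ on every path. Let $r\le M$ be the remaining size of a job of level $P$ in $x$. With probability at least $(1-p)^{M-1}$, no job arrives at times $1,\dots,r-1$. On that event $[0,r)$ is free. It is also disjoint from the intervals counted by $N'_P$, all of which belong to jobs arriving after time $0$. On that event, therefore, $N_P\ge N'_P+1$.\qed

\subsection{Proof of lemma \ref{lem:high}}
Put $L=P+l$ and $u=M+l$. A job of $x$ that is present at time $t$ has been served in at most $M-1$ of the slots $0,\dots,t-1$. For $t\ge u$, its level thus exceeds $L$ in either system.

Let $A_t$ be the work arriving at time $t$. Define
\[
Z_u=A_1+\dots+A_{u-1},\qquad Z_{t+1}=(Z_t+A_t-1)^+\quad(t\ge u).
\]
In either system, let $V_t$ be the remaining work at time $t$ of the jobs that arrived before $t$ and have level at most $L$. Then $V_u\le Z_u$. SPST serves a job of level at most $L$ whenever there is one, so $V_{t+1}\le(V_t+A_t-1)^+$. Hence $V_t\le Z_t$ for all $t\ge u$.

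Let $\tau$ be the first $t\ge u$ with $Z_t=0$. Property $(*)$ applies at time $\tau$. At most $\tau$ jobs complete by that time, so $\Delta_l\le\tau$. It remains to bound $\E[\tau]$.

For Bernoulli arrivals, the $A_t$ are i.i.d.\ with mean $\rho$, and $Z$ falls by at most one per step. Wald's identity gives
\[
\E[\tau]=u+\frac{\E[Z_u]}{1-\rho}\le\frac{u}{1-\rho}.
\]

In general, choose an integer $K$ with $\mu=\E[\min\{Y_1,K\}]-\E[S_1]>0$. Let $S'_n$ be the size of the $n$th job to arrive after time $0$, and let $Y'_n$ be the inter-arrival time that follows it. These pairs are i.i.d.\ and independent of $x$. Let $\nu$ be the first $m$ with
\[
\sum_{n\le m}\big(\min\{Y'_n,K\}-S'_n\big)\ge u.
\]
Each summand is at most $K$, so Wald's identity gives $\E[\nu]\le(u+K)/\mu$. Put $\sigma=u+\sum_{n\le\nu}S'_n$. Arrival $\nu+1$ occurs after time $\sigma$. If $Z$ were positive throughout $[u,\sigma]$, we would have $Z_\sigma\le\sum_{n\le\nu}S'_n-(\sigma-u)=0$, a contradiction. Thus $\tau\le\sigma\le u+M\nu$, and
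\[
\E[\tau]\le Bu\qquad\text{with}\qquad B=1+\frac{M(1+K)}{\mu}.
\]
This proves the lemma.\qed

\end{document}
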